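# Exact Penalty and Signal Thresholds for Feature Selection with Likelihood Ratios in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** When fitted log-likelihood ratios replace the raw features in an $L_1$-penalized logistic regression, the resulting classifier is known to select features consistently if the dimension $p$ is fixed and the penalty has order $n^{-1/2}$. We find exact selection thresholds when $p$ may grow almost exponentially in $n$, the number of informative features may diverge, and the signals may vanish. The critical penalty for removing all noise features is $(\rho+\sqrt\rho)(\log p)/n$, where $\rho$ is the fraction of label variance that the features leave unexplained. We also determine the critical signal strength, including its constant, and attain it with a data-driven penalty. When all signals are weak, no other method improves on this constant. No sample splitting, irrepresentable condition, or eigenvalue condition on the design is needed. Finally, the largest number of fixed-strength signals for which recovery can be guaranteed is of order $\log n$.

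*Key words and phrases:* heavy tails, LASSO, naive Bayes, phase transition, support recovery.

## 1. Introduction

A classifier that selects its own features raises three questions: (i) how large the penalty must be to keep noise out; (ii) how weak an informative feature can be and still be found; and (iii) how many informative features can be found at once. We study these questions for S-RoLLR, the classifier of Liu and Huang (2026). It fits a flexible distribution to each feature within each class and passes the fitted log-likelihood ratios to a logistic LASSO.

Their Theorem 4 establishes support recovery in a correctly specified naive Bayes model. It assumes fixed $p$, fixed signals, an eigenvalue condition, and a penalty of order $n^{-1/2}$. They leave diverging $p$ open, and anticipate that it will call for a restricted eigenvalue condition and a penalty of order $\sqrt{\log p/n}$. Two lines of earlier work bear on this problem.

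The first line builds a joint model from marginal fits. Fan et al. (2016) introduced penalized logistic regression on estimated marginal log density ratios and bounded its excess risk under sample splitting. Terner et al. (2025) studied a related classifier empirically. In linear regression, rescaling covariates by initial estimates goes back to Breiman (1995) and Zou (2006). With marginal initial estimates, selection consistency was proved by Huang et al. (2008) and Chatterjee et al. (2025). These are sufficient conditions. For example, Theorem 1 of the last paper needs a penalty of order at least $\sqrt{\log(np)/n}$, with constants that depend on the support size.

The second line seeks sharp thresholds. Wainwright (2009) and Genovese et al. (2012) obtained them for the linear LASSO. For selecting $s$ out of $p$ Gaussian means, the critical signal size is asymptotically $\sqrt{2\log p}+\sqrt{2\log s}$ (Butucea et al., 2018), and Butucea et al. (2023) treat other distributions. These results do not cover a logistic design whose columns are estimated from the same labels that enter the regression.

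In this paper, we answer (i) and (ii) with exact constants and (iii) with the exact order. The main step is a bilinear approximation, uniform in the penalty, to the gradient of each feature at a fit that omits it. Section 2 defines the classifier and the quantities that govern it. Section 3 presents the results, Section 4 discusses their scope, and Appendices A–D contain the proofs.

## 2. Methodology

### 2.1 The classifier

Let $(\mathbf X_i,Y_i)$, $i\in[n]$, be independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\{0,1\}$. Fix $\pi=P(Y=1)\in(0,1)$ and put $v=\pi(1-\pi)$. The dimension and the feature distributions may change with $n$.

Each feature is modeled by a family $f(x|\Psi)$, where $\Psi$ lies in a fixed compact convex set $\Omega\subset\mathbb R^d$. Liu and Huang (2026) use the two-piece scale (TPSC) family of Fernández and Steel (1998), with $\Psi=(\tau,w,\sigma,\delta)$ and

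$$f(x|\Psi)\propto\Big\{1+\frac{(x-\tau)_-^2}{\delta\sigma_1^2}+\frac{(x-\tau)_+^2}{\delta\sigma_2^2}\Big\}^{-(\delta+1)/2},\qquad \sigma_1^2=\frac{\sigma^2w}{1-w},\quad \sigma_2^2=\frac{\sigma^2(1-w)}{w}.$$

Write $\ell(x,\Psi)=\log f(x|\Psi)$, and let $\hat\Psi_{jk}$ be a maximum likelihood estimator for feature $j$ in class $k$. The transformed feature is $\hat T_j(x)=\ell(x,\hat\Psi_{j1})-\ell(x,\hat\Psi_{j0})$. Using the same data, S-RoLLR minimizes

$$\frac1n\sum_{i=1}^n\{\log(1+e^{\zeta_i})-Y_i\zeta_i\}+\lambda\|\beta\|_1,\qquad \zeta_i=\beta_0+\sum_{j=1}^p\beta_j\hat T_j(X_{ij}),\tag{2.1}$$

over $\theta=(\beta_0,\beta)\in\mathbb R^{p+1}$. The columns are not standardized. The selected set is $\hat{\mathcal I}(\lambda)=\{j:\hat\beta_j\ne0\}$. All statements about it hold for every minimizer.

### 2.2 Signal strength and class overlap

Let $f_{jk}$ be the density of $X_j$ in class $k$. The signal set is $\mathcal I=\{j:f_{j0}\ne f_{j1}\}$, its size is $s\ge1$, and the noise set is $\mathcal I_N=[p]\setminus\mathcal I$. The strength of feature $j$ is

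$$\mu_j=\sqrt{nvJ_j},\qquad J_j=D_{\rm KL}(f_{j1}\|f_{j0})+D_{\rm KL}(f_{j0}\|f_{j1}).$$

For $A\subset\mathcal I$, let $\pi_A=P(Y=1|\mathbf X_A)$, with value $\pi_{A,i}$ at observation $i$. Define

$$\rho_A=E\{\pi_A(1-\pi_A)\}/v,\qquad \rho=\rho_{\mathcal I},\qquad \rho_j=\rho_{\mathcal I\setminus\{j\}}.$$

Thus $\rho\in(0,1]$ is the fraction of the variance of $Y$ that the features do not explain. It is near one when the classes overlap heavily and near zero when they are well separated.

## 3. Theoretical Properties

Throughout, $n\to\infty$, $\varepsilon\in(0,1)$ is an arbitrary constant, and "with high probability" means with probability tending to one.

### 3.1 Gradient analysis

We use the following conditions.

- **(B1)** The function $\ell(x,\cdot)$ is finite and differentiable. For a constant $K$, its gradient is $K$-Lipschitz for every $x$, and $B(x)=\max_\Psi\|\nabla\ell(x,\Psi)\|$ satisfies $\sup_\Psi E_\Psi e^{B(X)/K}\le2$. The family is identifiable, with nonsingular Fisher information $F(\Psi)$. Each $f_{jk}$ equals $f(\cdot|\Psi_{jk})$, with $\Psi_{jk}$ in a fixed compact subset $\Omega_0$ of the interior of $\Omega$.
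- **(B2)** The features are conditionally independent given $Y$.
- **(B3)** $p\to\infty$ and $s\{\log p+(\log n)^2/\log(2s)\}=o(n\rho)$.

Appendix A shows that the TPSC family has the regularity required in (B1). For that family, (B1) and (B2) are Conditions (A1) and (A2) of Liu and Huang (2026). Convexity of $\Omega$ is only a convenience: the proofs are unchanged if the likelihood is maximized over a compact subset of $\Omega$ whose interior contains $\Omega_0$. If $\rho\ge n^{c-1}$ for some $c>0$, the growth condition in (B3) is equivalent to $s\log(np)=o(n\rho)$.

Let $r^A(\lambda)$ be the vector of labels minus fitted probabilities when (2.1) is restricted to the features in $A$. Selection is decided by comparing $n\lambda$ with

$$G_j(\lambda)=\sum_{i=1}^n r_i^{\mathcal I\setminus\{j\}}(\lambda)\,\hat T_j(X_{ij}),\qquad j\in[p].$$

To approximate $G_j$, define the standardized scores $Z_{ij}=F(\Psi_{jY_i})^{-1/2}\nabla\ell(X_{ij},\Psi_{jY_i})$ and

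$$U_j=\frac{\sum_i(Y_i-\pi)Z_{ij}}{\sqrt{nv}},\qquad V_j=\frac{\sum_i(Y_i-\pi_{\mathcal I\setminus\{j\},i})Z_{ij}}{\sqrt{nv}}.$$

Let $M_j$ be the vector of length $\mu_j$ in the direction of $F(\Psi_{j0})^{1/2}(\Psi_{j1}-\Psi_{j0})$, and put

$$\Gamma_j=(M_j+U_j)^\top(\rho_jM_j+V_j),\qquad S_j=\sqrt\rho\log p+(\rho_j\mu_j^2+\log s)\mathbb 1(j\in\mathcal I).$$

**Proposition 1.** *Under (B1)–(B3), there are a constant $C$ and a sequence $\varepsilon_n\to0$ such that, with high probability, for all $j\in[p]$ and all $\lambda\ge n^{-2}$,*

$$|G_j(\lambda)-\Gamma_j|\le\varepsilon_n(S_j+n\lambda)+C\big(\sqrt{s\lambda/\rho}+s\lambda/\rho\big)S_j.\tag{3.1}$$

Appendix B gives the proof. For a noise feature, $\Gamma_j=U_j^\top V_j$. The first factor is the error of the marginal fits, and the second is the chance association between the feature and the residuals. This product refines the rate separation in Theorem 3 of Liu and Huang (2026). Its factors have asymptotic correlation $\sqrt\rho$ because both stages use the same data, and this correlation enters the constants below.

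### 3.2 Variable selection analysis

Define

$$t^*=(\rho+\sqrt\rho)\log p.$$

**Theorem 1.** *Under (B1)–(B3), the following hold with high probability.*

*(i) $\hat{\mathcal I}(\lambda)\subset\mathcal I$ for all $\lambda\ge(1+\varepsilon)t^*/n$.*

*(ii) If $s\le p/2$, then $\hat{\mathcal I}(\lambda)$ contains a noise feature for all $\lambda\in[n^{-2},(1-\varepsilon)t^*/n]$.*

The critical penalty $t^*/n$ depends on the feature distributions only through $\rho$. It never exceeds $2\log p/n$, which is of the order of the square of the anticipated rate.

To describe the critical signal strength, put $u_s=\sqrt{2\log s}$, $\kappa=\sqrt{(1-\rho)/\rho}$, and

$$m(t)=\max_{0\le\omega\le u_s}\Big\{\sqrt{u_s^2-\omega^2}+\frac{\kappa\omega}2+\sqrt{\frac{\kappa^2\omega^2}4+\frac t\rho}\Big\}.\tag{3.2}$$

Since $\max_\omega\{\sqrt{u_s^2-\omega^2}+\kappa\omega\}=u_s/\sqrt\rho$, we have

$$\max\{u_s/\sqrt\rho,\ u_s+\sqrt{t/\rho}\}\le m(t)\le(u_s+\sqrt t)/\sqrt\rho.\tag{3.3}$$

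**Theorem 2.** *Assume (B1)–(B3).*

*(i) Let $t_n\ge(1+\varepsilon)t^*$ satisfy $st_n=o(n\rho)$, and suppose that $\min_{j\in\mathcal I}\mu_j\ge(1+\varepsilon)m(t_n)$. Then, with high probability, $\hat{\mathcal I}(\lambda)=\mathcal I$ and all selected coefficients are positive, for all $\lambda$ with $(1+\varepsilon)t^*\le n\lambda\le t_n$.*

*(ii) Let $s\le p/2$ and $\log s=O(t^*)$. Suppose that $\mu_j\le(1-\varepsilon)m(t^*)$ on a nonempty set $W\subset\mathcal I$ with $\log(s/|W|)=o(t^*)$. Then, with high probability, there is no $\lambda\ge n^{-2}$ for which $\hat{\mathcal I}(\lambda)=\mathcal I$.*

Appendix C proves both theorems and the two corollaries below. Part (ii) covers every way of choosing $\lambda\ge n^{-2}$, including one that uses knowledge of $\mathcal I$.

Suppose that $\rho$ is bounded away from zero. Then $\log s=O(t^*)$ holds automatically. If also $s=p^{o(1)}$, a single weak feature suffices in (ii), and

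$$m(t^*)^2\sim(1+\rho^{-1/2})\log p.\tag{3.4}$$

Strong features lower $\rho$, so by (3.4) they make weak features harder to select.

**Corollary 1.** *Assume (B1) and (B2), with $s$ and the distributions of the signal features fixed. Let $p$ be bounded or unbounded, with $\log p=o(n)$. If $\lambda_n\to0$, $n\lambda_n\to\infty$, and $n\lambda_n\ge(1+\varepsilon)t^*$, then $P\{\hat{\mathcal I}(\lambda_n)=\mathcal I\}\to1$. Moreover, $\|\hat\theta-\theta^\circ\|_1\to0$ in probability, where $\beta_0^\circ=\log\{\pi/(1-\pi)\}$ and $\beta_j^\circ=\mathbb 1(j\in\mathcal I)$.*

Corollary 1 contains Theorem 4 of Liu and Huang (2026). Their eigenvalue condition is not assumed, and the last assertion shows that their bound on $\|\theta\|_1$ is inactive. Their choice $\lambda_n\asymp n^{-1/2}$ remains valid when $\log p=o(\sqrt n)$. By Theorem 1(ii), it fails when $\sqrt n\ll\log p\ll n$.

The threshold $m(t^*)$ can be attained without knowing $\rho$ or $s$. Let $\hat r$ be the residual vector of (2.1) at the pilot penalty $3\log p/n$, and set

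$$\hat\rho=\frac{\|\hat r\|^2}{n\bar Y(1-\bar Y)},\qquad \hat\lambda=(1+\varepsilon)\big(\hat\rho+\sqrt{\hat\rho}\big)\frac{\log p}n.$$

**Corollary 2.** *Under (B1)–(B3), if $\min_{j\in\mathcal I}\mu_j\ge(1+\varepsilon)m(t^*)$, then $P\{\hat{\mathcal I}(\hat\lambda)=\mathcal I\}\to1$.*

### 3.3 Optimality and the limit on sparsity

To compare S-RoLLR with arbitrary selectors, fix $\Psi$ in the interior of $\Omega_0$. Let the noise features have parameter $\Psi$, and let the signal features have $\Psi_{jk}=\Psi+(k-\pi)\Delta$, where $\Delta\ne0$ may depend on $n$. Write $\mu$ for their common strength and $\mu^*=\sqrt{2\log p}+\sqrt{2\log s}$.

**Theorem 3.** *In this model, assume (B1), (B2), $p\to\infty$, $s\le p/2$, and $s\log(np)=o(n)$.*

*(i) Let $\mathcal I$ be uniformly distributed over sets of size $s$. If $\mu\le(1-\varepsilon)\mu^*$, every selector recovers $\mathcal I$ with probability tending to zero, even if it knows $s$, $\Psi$, and $\Delta$.*

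*(ii) If $(1+2\varepsilon)\mu^*\le\mu=O(\mu^*)$, then $P\{\hat{\mathcal I}(\hat\lambda)=\mathcal I\}\to1$.*

Thus S-RoLLR attains the information-theoretic constant when all signals are weak. For signals of fixed strength, however, $\rho$ can decay exponentially in $s$, so that (B3) allows only $s=O(\log n)$. The next theorem shows that this limit belongs to the classifier itself.

**Theorem 4.** *Assume (B1) and (B2) for the TPSC family, and fix $J_0>0$. There are constants $c_0,C_0,\tau_0>0$ with the following properties.*

*(i) If $\min_{j\in\mathcal I}J_j\ge J_0$, $s\le c_0\log n$, $p\to\infty$, and $\log p\le\sqrt n$, then $P\{\hat{\mathcal I}(3\log p/n)=\mathcal I\}\to1$.*

*(ii) Suppose that at least $C_0\log n$ features have $J_j\ge J_0$. Let $j_0$ be a signal feature whose two class distributions differ only by a shift of at most $\tau_0$ in the mode. Then, with high probability, $j_0\notin\hat{\mathcal I}(\lambda)$ for all $\lambda>0$.*

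Appendix D proves Theorems 3 and 4. The missed feature in (ii) may have a fixed positive divergence. Hence the usual condition $s\log p=o(n)$ does not guarantee support recovery for S-RoLLR, and the factor $\rho$ cannot be deleted from (B3).

## 4. Discussion

The class overlap $\rho$ determines the critical penalty of S-RoLLR, its loss of power for weak features, and the sparsity for which recovery is guaranteed. The analysis needs only accurate fitted probabilities, which is why no eigenvalue condition on the design appears.

Like the theorem they extend, our results assume a correct working family and conditional independence. The converse in Theorem 2 leaves open penalties below $n^{-2}$ and the regime $\log s\gg\sqrt\rho\log p$. The thresholds are first-order asymptotic statements, and we have not assessed their finite-sample accuracy. Finding the corresponding constants under misspecification is a natural next problem.

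## Appendix A. Preliminary results

The constants $c,C>0$ may change between occurrences but do not depend on $n$, $j$, or $\lambda$. All $O$ and $o$ terms are uniform in $j$ and $\lambda$.

### A.1 The TPSC family

Reparametrize smoothly by $(\tau,\alpha_1,\alpha_2,\delta)$, with $\alpha_k=1/(\delta\sigma_k^2)$, and put $z=x-\tau$. Then $\ell$ is a smooth function of the parameters minus $(\delta+1)\Lambda/2$, where $\Lambda=\log(1+\alpha_1z_-^2+\alpha_2z_+^2)$.

On each half-line, the nonzero parameter derivatives of $\Lambda$ are $-2\alpha_kz/(1+\alpha_kz^2)$ and $z^2/(1+\alpha_kz^2)$. They vanish at $z=0$, and they and their own derivatives are bounded uniformly in $x$. Hence $\nabla\ell$ is uniformly Lipschitz, $\partial_\tau\ell$ is bounded, and $B(x)\le C\{1+\log(1+|x|)\}$. Since $\delta$ is bounded away from zero, the exponential moment condition holds for large $K$.

The mode, the mass to its left, the tail index, and the height at the mode identify $\tau,w,\delta,\sigma$ in turn. Finally, suppose that a linear combination of the scores vanishes. Only the $\delta$-score is unbounded, so its coefficient is zero. On each half-line, the constant function and the two rational functions above are linearly independent. The other three coefficients therefore vanish, and $F$ is nonsingular.

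### A.2 Marginal fits

**Lemma 1.** *Let $\Psi_0\in\Omega_0$, $F_0=F(\Psi_0)$, and $g_0(\Psi)=E_{\Psi_0}\nabla\ell(X,\Psi)$.*

*(a) On $\Omega_0$, $F$ is Lipschitz and has eigenvalues in $[c,C]$. For $\Psi=\Psi_0+\Delta\in\Omega$,*

$$g_0(\Psi)=-F_0\Delta+O(\|\Delta\|^2),\qquad D_{\rm KL}\{f(\cdot|\Psi_0)\|f(\cdot|\Psi)\}=\tfrac12\Delta^\top F_0\Delta+O(\|\Delta\|^3),$$

*and this divergence lies between $c\|\Delta\|^2$ and $C\|\Delta\|^2$.*

*(b) Let $X_1,\dots,X_N$ be a sample from $f(\cdot|\Psi_0)$, with maximum likelihood estimator $\hat\Psi$, and put $Z_i=F_0^{-1/2}\nabla\ell(X_i,\Psi_0)$. Fix $r\in\mathbb R^N$, $h>0$, and $1\le\nu\le cN$. With probability at least $1-Ce^{-\nu}$,*

$$\Big\|\sum r_iZ_i\Big\|\le C(\|r\|\sqrt\nu+\|r\|_\infty\nu),\tag{A.1}$$

$$\sup_{\Psi\in\Omega,\ \|\Psi-\Psi_0\|\le h}\Big\|\sum r_i\{\nabla\ell(X_i,\Psi)-g_0(\Psi)-F_0^{1/2}Z_i\}\Big\|\le Ch\|r\|\sqrt\nu,\tag{A.2}$$

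$$\|\bar Z\|\le C\sqrt{\nu/N},\qquad \hat\Psi-\Psi_0=F_0^{-1/2}\bar Z+O(\nu/N).\tag{A.3}$$

*Proof.* (a) For small $\Delta$,

$$\frac{f(x|\Psi)}{f(x|\Psi_0)}=1+\Delta^\top\nabla\ell(x,\Psi_0)+O\big[\|\Delta\|^2\{1+B(x)^2\}e^{\|\Delta\|B(x)}\big].$$

Integrating against $f(x|\Psi_0)$ shows that scores have mean zero at interior points. Multiplying by $\nabla\ell(x,\Psi)$ before integrating gives the expansion of $g_0$. Multiplying by its outer product gives the Lipschitz property of $F$. Integrating $g_0$ along the segment gives the expansion of the divergence. For $\Delta$ bounded away from zero, the claims follow from compactness, continuity, and identifiability.

(b) Inequality (A.1) is Bernstein's inequality. By Hoeffding's inequality, each coordinate of the process in (A.2) has increments of sub-Gaussian norm at most $C\|r\|\|\Psi-\Psi'\|$. The process vanishes at $\Psi_0$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of such a process on a set of diameter $2h$ in $\mathbb R^d$ by $C\|r\|h(\sqrt d+\sqrt\nu)$, with probability at least $1-2e^{-\nu}$. This is (A.2).

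Now apply (A.1) and (A.2) with $r_i=1/N$ and $h=\operatorname{diam}\Omega$. The average score is uniformly within $C\sqrt{\nu/N}$ of $g_0$. Integrating from $\Psi_0$ to $\hat\Psi$ and using (a) gives

$$0\le-c\|\hat\Psi-\Psi_0\|^2+C\|\hat\Psi-\Psi_0\|\sqrt{\nu/N}.$$

Thus $\|\hat\Psi-\Psi_0\|\le C\sqrt{\nu/N}$, and $\hat\Psi$ is interior. The score equation, part (a), and (A.2) with $h=C\sqrt{\nu/N}$ yield (A.3). ∎

### A.3 Class overlap and fitted probabilities

**Lemma 2.** *For disjoint $A,W\subset\mathcal I$,*

$$v(\rho_A-\rho_{A\cup W})=E(\pi_{A\cup W}-\pi_A)^2,\qquad \rho_{A\cup W}\ge\rho_A\Big\{1-\Big(\sum_{j\in W}J_j\Big)^{1/2}\Big\}.$$

*Also, $\rho\ge e^{-Cs}$.*

*Proof.* The identity follows from orthogonality of conditional expectations. Let $f_{Ak}$ be the joint density of $\mathbf X_A$ in class $k$. Then $v\rho_A=\int\phi\{\pi f_{A1},(1-\pi)f_{A0}\}$, where $\phi(a,b)=ab/(a+b)$. This function is increasing in each argument and homogeneous of degree one. Hence (B2) gives $\rho_{A\cup W}\ge\rho_A\int\min(f_{W0},f_{W1})$.

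Pinsker's inequality now proves the second claim. The third follows by iterating from $\rho_\emptyset=1$, since $\int\min(f_{j0},f_{j1})\ge c$ by compactness. ∎

Let $\mathcal A=\{\mathcal I\}\cup\{\mathcal I\setminus\{j\}:j\in\mathcal I\}$ and $r_i^{*A}=Y_i-\pi_{A,i}$. The next proof uses the Hellinger affinity method for likelihood estimators; see Wong and Shen (1995).

**Lemma 3.** *Under (B1)–(B3), with high probability, for all $A\in\mathcal A$ and $\lambda\ge n^{-2}$,*

$$\sum_i\big\{|r_i^A(\lambda)|^{1/2}-|r_i^{*A}|^{1/2}\big\}^2\le Cs(\log n+n\lambda).$$

*Proof.* For large $n$, $s\le n$. With high probability, both classes occur and $B(X_{ij})\le n$ for all $i$ and all $j\in\mathcal I$. Let $Q(\boldsymbol\Psi,\theta)$ be the summed logistic loss on $A$, with features transformed using $\boldsymbol\Psi\in\Omega^{2|A|}$. Let $Q^*$ be the loss of the true probabilities $\pi_{A,i}$.

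We first bound the loss at $\theta^\circ=(\log\{\pi/(1-\pi)\},1,\dots,1)$. Let $q_{\boldsymbol\Psi}$ be the marginal density of $\mathbf X_A$ in the naive Bayes model with prior $\pi$, and let $q^*$ be the true marginal density. Apply Markov's inequality to the likelihood ratio on an $n^{-10}$-net of $\Omega^{2|A|}$, which has at most $e^{Cs\log n}$ points. Each $\log q_{\boldsymbol\Psi}(\mathbf X_{iA})$ changes by at most $Cn^{-8}$ on rounding to the net. Thus, with high probability and for all $A\in\mathcal A$,

$$\sup_{\boldsymbol\Psi}\sum_i\log(q_{\boldsymbol\Psi}/q^*)(\mathbf X_{iA})\le Cs\log n.$$

The joint likelihood of the pairs $(\mathbf X_{iA},Y_i)$ is at least as large at $\hat{\boldsymbol\Psi}$ as at the truth. Its conditional factor at $\hat{\boldsymbol\Psi}$ is $\exp\{-Q(\hat{\boldsymbol\Psi},\theta^\circ)\}$. Therefore $Q(\hat{\boldsymbol\Psi},\theta^\circ)\le Q^*+Cs\log n$. Any restricted minimizer $\hat\theta$ then satisfies

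$$Q(\hat{\boldsymbol\Psi},\hat\theta)\le Q^*+Cs\log n+n\lambda s.\tag{A.4}$$

Comparison with $\theta=0$ gives $\|\hat\beta\|_1\le1/\lambda\le n^2$ and $Q(\hat{\boldsymbol\Psi},\hat\theta)\le n$. Since $|\hat T_j(X_{ij})|\le Cn$ and both classes occur, $|\hat\beta_0|\le Cn^3$.

For fixed $(\boldsymbol\Psi,\theta)$, with fitted probabilities $\tilde\pi_i$, put

$$H^2=\sum_i\big\{(\sqrt{\tilde\pi_i}-\sqrt{\pi_{A,i}})^2+(\sqrt{1-\tilde\pi_i}-\sqrt{1-\pi_{A,i}})^2\big\}.$$

Given the features in $A$, the expectation of $e^{(Q^*-Q)/2}$ is a product of Bernoulli affinities, and is at most $e^{-H^2/2}$. Markov's inequality and a union bound give $H^2\le Q-Q^*+Cs\log n$ on an $n^{-10}$-net of $\Omega^{2|A|}\times[-Cn^3,Cn^3]^{|A|+1}$, for all $A\in\mathcal A$, with high probability.

Rounding to this net changes each linear predictor by at most $Cn^{-5}$. The summands of $Q$ and $H^2$ are Lipschitz in the predictor, so the inequality extends to $(\hat{\boldsymbol\Psi},\hat\theta)$. The sum in the lemma is at most $H^2$, and (A.4) finishes the proof. ∎

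### A.4 Moderate deviations

**Lemma 4.** *Let $\xi=\sum_i\xi_i$ be a sum of independent centered vectors of fixed dimension, with $Ee^{\|\xi_i\|/b_i}\le2$ and $\sum b_i^2\le C$. Suppose that $\operatorname{Cov}\xi=\Sigma+o(1)$, $\|\Sigma\|\le2$, $L\to\infty$, and $\sqrt L\max b_i\to0$. Put $\mathcal E=\{\Sigma^{1/2}z_0:\|z_0\|\le1\}$. For each $\gamma\in(0,1)$ there is $c>0$ such that, eventually, for all $0\le u\le\sqrt{2L}$ and $z\in\mathcal E$,*

*(a) $P\{\operatorname{dist}(\xi,u\mathcal E)>\gamma\sqrt L\}\le e^{-u^2/2-cL}$;*

*(b) $P\{\|\xi-uz\|\le\gamma\sqrt L\}\ge\min\{1-e^{-cL},\,e^{-u^2/2+cL}\}$.*

*Proof.* For $\|\vartheta\|=O(\sqrt L)$, the third derivatives of $\psi(\vartheta)=\log Ee^{\vartheta^\top\xi}$ are $O(\sum b_i^3)=O(\max b_i)$. Hence $\nabla^2\psi(\vartheta)=\Sigma+o(1)$ on this range.

(a) Fix a small $\gamma'>0$. For a unit vector $e$, put $\sigma_e=\|\Sigma^{1/2}e\|$. Chernoff's bound gives

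$$P\{e^\top\xi>(\sigma_e+\gamma')(u+\gamma'\sqrt L)\}\le e^{-(u+\gamma'\sqrt L)^2/2}.$$

Take a union over a $\gamma'$-net of the sphere. Outside this union, $\|\xi\|\le C\sqrt L$, and so $e^\top\xi\le u\sigma_e+C\gamma'\sqrt L$ for every unit $e$. Since $u\sigma_e$ is the support function of $u\mathcal E$, (a) follows.

(b) If $u\le\gamma\sqrt L/4$, apply (a) with $u=0$ and $\gamma/2$. Otherwise we use Cramér's change of measure. Write $z=\Sigma^{1/2}z_0$ with $\|z_0\|\le1$, and set $\vartheta=u(\Sigma^{1/2}+\gamma I/4)^{-1}z_0$. Then

$$\|\Sigma\vartheta-uz\|\le\gamma u/4,\qquad \vartheta^\top\Sigma\vartheta\le(1-c')u^2$$

for some $c'>0$. Under the law tilted by $\vartheta$, the vector $\xi$ has mean $\Sigma\vartheta+o(\sqrt L)$ and bounded covariance. It therefore lies within $L^{1/4}$ of that mean with probability at least $1/2$. Undoing the tilt bounds the required probability below by $\exp\{-\vartheta^\top\Sigma\vartheta/2-o(L)\}$. This proves (b), because $u^2>\gamma^2L/16$. ∎

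## Appendix B. Proof of Proposition 1

The optimality conditions for (2.1), or any restriction of it, are

$$\sum_ir_i=0,\qquad \sum_ir_i\hat T_j(X_{ij})\in n\lambda\,\partial|\beta_j|\quad\text{for each included }j.\tag{B.1}$$

Minimizers exist when both classes occur. They share one residual vector because the loss is strictly convex in the linear predictors.

**Step 1: concentration.** Put $L_j=\log p$ for $j\in\mathcal I_N$ and $L_j=\log s+\sqrt\rho\log p$ for $j\in\mathcal I$. By Lemma 2, $L_j\to\infty$. Also $\log s\le L_j\le2\log p$. With $\nu_j=2L_j+8\log n$, Condition (B3) gives

$$s\nu_j^2/L_j=o(n\rho),\qquad s\nu_j=o(n\rho),\qquad \nu_j^3/L_j^2\le C(L_j+\log^3n)=o(n).\tag{B.2}$$

With high probability, Lemma 3 holds, $|\bar Y-\pi|\le\sqrt{\log n/n}$, and $\max_j\sum_iB(X_{ij})\le Cn$. By Bernstein's inequality we may also assume that, for all $A\in\mathcal A$,

$$\|r^{*A}\|^2,\quad \tfrac12\|r^{*A}\|_1,\quad \sum_ir_i^{*A}Y_i,\quad \sum_ir_i^{*A}(Y_i-\pi)\quad\text{all equal}\quad nv\rho_A+O(\sqrt{n\rho_A\log n}).\tag{B.3}$$

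Indeed, in each sum the terms are bounded by one, have mean $v\rho_A$, and have variance at most $v\rho_A$.

Let $\mathcal F_j$ be generated by the labels and the features in $\mathcal I\setminus\{j\}$. The vectors $r^{\mathcal I\setminus\{j\}}(\lambda)$ and $r^{*\mathcal I\setminus\{j\}}$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the $X_{ij}$ are independent with densities $f_{jY_i}$. We can therefore apply Lemma 1(b) within each class, using these vectors or their difference as weights.

We do so at level $\nu_j$, for every $j$ and every $\lambda$ in a geometric grid that covers $[n^{-2},n]$ with ratio $1+n^{-5}$. The grid has at most $n^6$ points, and $n^6\sum_je^{-\nu_j}\to0$. Applying (A.1) also at level $2L_j$ gives, with high probability,

$$\|U_j\|\le C\sqrt{L_j},\qquad \|V_j\|\le C\sqrt{\rho_jL_j}\qquad\text{for all }j.$$

**Step 2: the residuals.** Fix $j$ and a grid point $\lambda$. Drop the index $j$, except from $\rho_j$ and $S_j$. Write $r,r^*$ for the two residual vectors, and put $\eta^2=s(\log n+n\lambda)/(n\rho)$.

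The entries $r_i$ and $r_i^*$ have the same sign and lie in $[-1,1]$. Lemma 3, (B.3), the Cauchy–Schwarz inequality, and $\rho\le\rho_j$ therefore give

$$\|r-r^*\|\le C\eta\sqrt{n\rho_j},\qquad \|r-r^*\|_1\le Cn\rho_j(\eta+\eta^2).\tag{B.4}$$

Consequently $\|r\|\le C(1+\eta)\sqrt{n\rho_j}$, and

$$\tilde\rho:=\frac{\sum r_iY_i}{nv}=\rho_j\{1+O(\eta+\eta^2)\},\qquad \tilde V:=\frac{\sum r_iZ_i}{\sqrt{nv}}=V+O\Big(\eta\sqrt{\rho_j\nu}+\frac\nu{\sqrt n}\Big).\tag{B.5}$$

In particular, $\|\tilde V\|\le C(1+\eta)\sqrt{\rho_j\nu}$.

**Step 3: the transformed feature.** Put $\Delta=\Psi_1-\Psi_0$, $\hat\Delta=\hat\Psi_1-\hat\Psi_0$, and $h=(\mu+\sqrt\nu)/\sqrt n\le C$. By Lemma 1, $\|\Delta\|\asymp\mu/\sqrt n$, and the four true and estimated parameters lie within $Ch$ of one another. The same lemma and the bound on $|\bar Y-\pi|$ give

$$\sqrt{nv}\,F_0^{1/2}\Delta=M+O(h\mu),\qquad \sqrt{nv}\,F_0^{1/2}(\hat\Delta-\Delta)=U+O(h\sqrt\nu).\tag{B.6}$$

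Let $g_k$ be the mean score in class $k$, and let $R(\Psi)=\sum_ir_i\{\nabla\ell(X_i,\Psi)-g_{Y_i}(\Psi)\}$. Since $\sum r_i=0$,

$$G(\lambda)=\tilde\rho\,nv\int\hat T(f_1-f_0)+\hat\Delta^\top\int_0^1R(\hat\Psi_0+y\hat\Delta)\,dy.\tag{B.7}$$

The function $g_1-g_0$ has Lipschitz constant at most $K\int|f_1-f_0|\le C\|\Delta\|$. At $\Psi_1$ it equals $F_0\Delta+O(\|\Delta\|^2)$. It therefore equals $F_0\Delta+O(h\|\Delta\|)$ on the two segments from $\Psi_k$ to $\hat\Psi_k$. Integrating along them and using (B.6) gives

$$nv\int\hat T(f_1-f_0)=nv\{J+(\hat\Delta-\Delta)^\top F_0\Delta\}+O(h\mu\sqrt\nu)=\mu^2+M^\top U+O(h\mu\sqrt\nu).$$

Next, use (A.1), (A.2) with radius $Ch$, the bound $F(\Psi_1)^{1/2}-F_0^{1/2}=O(h)$, and $\nu\le n\rho_j$. Uniformly on the segment in (B.7),

$$(nv)^{-1/2}F_0^{-1/2}R(\Psi)=\tilde V+O\{h(1+\eta)\sqrt{\rho_j\nu}\}.$$

Substituting these two expansions, (B.5), and (B.6) into (B.7) gives $|G(\lambda)-\Gamma|\le C(R_1+R_2+R_3)$, where

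$$R_1=(\eta+\eta^2)\rho_j(\mu^2+\mu\sqrt L),\qquad R_2=(\mu+\sqrt L)\big(\eta\sqrt{\rho_j\nu}+\nu/\sqrt n\big),$$

$$R_3=(1+\eta+\eta^2)(\mu^2+\nu)\sqrt{\rho_j\nu/n}.$$

**Step 4: the remainders.** For every $j$, $S_j\ge\rho_j\mu^2+\sqrt{\rho_j}L$. Thus $R_1\le C(\eta+\eta^2)S_j$. By the last two relations in (B.2), $R_3=o(1)(1+\eta+\eta^2)S_j$.

The first two relations in (B.2) give $\eta^2\nu=o(L+n\lambda)$ and $\nu^2/n=o(\rho L)$. Hence

$$R_2=o(1)\sqrt{\rho_j}\,(\mu+\sqrt L)(\sqrt L+\sqrt{n\lambda})=o(S_j+n\lambda).$$

The last step uses $\mu=0$ for a noise feature and $S_j=\rho_j\mu^2+L$ for a signal feature. Since $\eta^2=o(1)+s\lambda/\rho$, we obtain (3.1) on the grid.

**Step 5: all penalties.** Let $\lambda$ be a grid point and $\lambda\le\lambda'\le(1+n^{-5})\lambda$. Mark the fit at $\lambda'$ by a prime. The logistic function is increasing and $1/4$-Lipschitz. Hence (B.1) and $\|\hat\beta\|_1\le1/\lambda$ give

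$$4\|r-r'\|^2\le\sum_i(r_i-r_i')(\zeta_i'-\zeta_i)\le n(\lambda'-\lambda)(\|\hat\beta\|_1-\|\hat\beta'\|_1)\le n^{-4}.$$

Since $\sum_i|\hat T_j(X_{ij})|\le Cn$, we get $|G_j(\lambda)-G_j(\lambda')|\le C/n=o(S_j)$. For $\lambda\ge n$, every fit contains only the intercept, so $G_j$ is constant. ∎

## Appendix C. Proofs of Theorems 1 and 2 and the corollaries

As in the primal–dual witness method of Wainwright (2009), (B.1) and uniqueness of the residuals give two rules.

- **(K1)** If $|G_j(\lambda)|<n\lambda$ for all $j\in\mathcal I_N$, the minimizers of (2.1) are exactly those of the problem restricted to $\mathcal I$. If $|G_j(\lambda)|>n\lambda$ for some $j\in\mathcal I_N$, no minimizer is supported in $\mathcal I$.
- **(K2)** Let $j\in\mathcal I$. In the problem restricted to $\mathcal I$, every minimizer has $\beta_j=0$ if $|G_j(\lambda)|<n\lambda$, and $\beta_j>0$ if $G_j(\lambda)>n\lambda$.

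For the last assertion, minimize over the other coefficients. The resulting function of $\beta_j$ is convex and decreases strictly just to the right of zero.

For features with $S_j=O(\log p)$, (B3) gives $(s\lambda/\rho)S_j=o(n\lambda)$. For them, (3.1) becomes

$$|G_j(\lambda)-\Gamma_j|=o(S_j+n\lambda)\qquad\text{for all }\lambda\ge n^{-2}.\tag{C.1}$$

Condition on $\mathcal F_j$, on the event that the bound on $\bar Y$ holds and (B.3) holds for $A=\mathcal I\setminus\{j\}$. Lemma 4 applies to $\xi^{(j)}=(U_j,V_j/\sqrt{\rho_j})$ with $L=L_j$,

$$b_i=C\{n^{-1/2}+|r_i^*|(n\rho_j)^{-1/2}\},\qquad \Sigma=\begin{pmatrix}1&\sqrt{\rho_j}\\ \sqrt{\rho_j}&1\end{pmatrix}\otimes I_d.$$

The set $u\mathcal E$ consists of the points $(a,\sqrt{\rho_j}\,a+\sqrt{1-\rho_j}\,b)$ with $\|a\|^2+\|b\|^2\le u^2$. If $\xi^{(j)}$ is within $\gamma\sqrt{L_j}$ of such a point, direct expansion gives

$$\Gamma_j=\Phi_{\rho_j}(M_j+a,b)+O(\gamma S_j),\qquad \Phi_\rho(D,b)=\rho\|D\|^2+\sqrt{\rho(1-\rho)}\,D^\top b.\tag{C.2}$$

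The constant in this error term does not depend on $\gamma$.

**Proof of Theorem 1.** For noise features, $M_j=0$, $\rho_j=\rho$, and $S_j\asymp t^*$. The quadratic form $\Phi_\rho(a,b)$ has eigenvalues $(\rho\pm\sqrt\rho)/2$. Its largest absolute value on the ball of radius $u=\sqrt{2\log p}$ is therefore $t^*$.

Lemma 4(a) and a union bound give $\max_{j\in\mathcal I_N}|\Gamma_j|\le(1+C\gamma)t^*$ with high probability. Taking $\gamma$ small, (C.1) and (K1) prove (i).

For (ii), there are at least $p/2$ noise features. They are conditionally independent given their common $\mathcal F_j$. By Lemma 4(b), with high probability one of the $\xi^{(j)}$ lies within $\gamma\sqrt{\log p}$ of a point where the form equals $t^*$. For that feature, $\Gamma_j\ge(1-C\gamma)t^*$. Apply (C.1) and (K1) again. ∎

**Proof of Theorem 2.** Let $y_{\rho,t}(\omega)$ be the positive root of $\rho y^2-\sqrt{\rho(1-\rho)}\,\omega y=t$. It equals the sum of the last two terms in (3.2), so it decreases in $\rho$. The other root is negative.

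(i) Apply Lemma 4(a) with $u=u_s$ and a union bound over $\mathcal I$. With high probability, (C.2) holds for every $j\in\mathcal I$, with some $(a,b)$ in the ball of radius $u_s$. By (3.2) and $\rho_j\ge\rho$,

$$\|M_j+a\|\ge\mu_j-\sqrt{u_s^2-\|b\|^2}\ge y_{\rho_j,t_n}(\|b\|)+\mu_j-m(t_n)\ge y_{\rho_j,t_n}(\|b\|)+\varepsilon\mu_j/2.$$

The Cauchy–Schwarz inequality and factorization of the quadratic now give

$$\Phi_{\rho_j}(M_j+a,b)\ge t_n+\varepsilon^2\rho_j\mu_j^2/4.$$

By (3.3), $S_j+t_n\le C\rho_j\mu_j^2$. Since $st_n=o(n\rho)$, the right side of (3.1) is $o(\rho_j\mu_j^2)$ for $n\lambda\le t_n$. For small $\gamma$, it follows that $G_j(\lambda)>t_n\ge n\lambda$ for all $j\in\mathcal I$ and all $\lambda$ in the stated range. Theorem 1(i) and (K2) finish the proof.

(ii) The common value $L$ of $L_j$ on $\mathcal I$ now satisfies $L\asymp t^*$. By (3.3), $\rho\mu_j^2\le Ct^*$ on $W$. Hence $\sum_{j\in W}J_j\le Cst^*/(n\rho)\to0$. Lemma 2 gives

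$$\rho\le\rho_j\le\rho_{\mathcal I\setminus W}=\{1+o(1)\}\rho,\qquad j\in W.$$

Thus $S_j=O(t^*)$ on $W$, and (C.1) applies.

*Decoupling the weak features.* Define $V_j'$ as $V_j$, but with $\pi_{\mathcal I\setminus W}$ in place of $\pi_{\mathcal I\setminus\{j\}}$. By Lemma 2 and Bernstein's inequality, with high probability,

$$\max_{j\in W}\sum_i(\pi_{\mathcal I\setminus\{j\},i}-\pi_{\mathcal I\setminus W,i})^2=o(n\rho).$$

Applying (A.1) at level $2L$, conditionally on $\mathcal F_j$, gives $\max_{j\in W}\|V_j-V_j'\|=o(\sqrt{\rho L})$ with high probability.

Given the labels and the features in $\mathcal I\setminus W$, the vectors $(U_j,V_j'/\sqrt\rho)$, $j\in W$, are independent. Relation (B.3) also holds with high probability for $A=\mathcal I\setminus W$. Lemma 4 thus applies to these vectors, with $\rho$ in place of $\rho_j$.

*Choosing an unfavorable point.* Let $\omega$ attain $m(t^*)$, and put $y^*=y_{\rho,t^*}(\omega)$ and $e=M_j/\mu_j$. Consider the path

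$$(a,b)=-\alpha\big(\sqrt{u_s^2-\omega^2}\,e,\ \omega e\big),\qquad 0\le\alpha\le1.$$

If $\Phi_\rho(M_j+a,b)$ vanishes on the path, choose a point where it does. Otherwise both $\Phi_\rho$ and $y=\mu_j-\alpha\sqrt{u_s^2-\omega^2}$ stay positive, and we choose $\alpha=1$. There $y\le y^*-\varepsilon m(t^*)\le(1-\varepsilon)y^*$, so

$$\Phi_\rho=y\{\rho y-\sqrt{\rho(1-\rho)}\,\omega\}\le(1-\varepsilon)t^*.$$

In either case, each $j\in W$ has a deterministic point in the ball of radius $u_s$ at which $0\le\Phi_\rho\le(1-\varepsilon)t^*$.

*Conclusion.* We have $|W|e^{-u_s^2/2+cL}=(|W|/s)e^{cL}\to\infty$. By Lemma 4(b) and independence, with high probability some $j\in W$ has $(U_j,V_j'/\sqrt\rho)$ within $\gamma\sqrt L$ of the corresponding point of $u_s\mathcal E$. Replacing $(\rho_j,V_j)$ by $(\rho,V_j')$ changes $\Gamma_j$ by $o(t^*)$. For small $\gamma$, (C.2) therefore gives $|\Gamma_j|\le(1-\varepsilon/2)t^*$.

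By (C.1), $|G_j(\lambda)|<n\lambda$ whenever $n\lambda\ge(1-\varepsilon/4)t^*$. Rule (K2) excludes recovery at these penalties, and Theorem 1(ii) excludes it at the remaining ones. ∎

**Proof of Corollary 1.** Append independent noise features until the dimension is $p'=\max\{p,\lfloor e^{n\lambda_n/3}\rfloor\}$. Then (B3) holds, and $n\lambda_n\ge(1+\varepsilon/2)(\rho+\sqrt\rho)\log p'$. Also $\mu_j^2\asymp n$ on $\mathcal I$, whereas $m(n\lambda_n)^2=o(n)$. Theorem 2(i) gives recovery in the enlarged problem. On that event, the two problems have the same minimum, so every minimizer of the original problem has support $\mathcal I$.

The objective restricted to $\mathcal I$ is convex. By (A.3) and the law of large numbers, it converges pointwise in probability to the population logistic loss. The true log-likelihood ratios are nonconstant and conditionally independent, so this loss has the unique minimizer $\theta^\circ$. When convex random functions converge pointwise in probability to a function with a unique minimizer, their minimizers converge to it in probability (Andersen and Gill, 1982, Appendix II). ∎

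**Proof of Corollary 2.** Since $3\log p\ge1.5t^*$, Theorem 1(i) gives $\hat r=r^{\mathcal I}(3\log p/n)$ with high probability. Lemma 3 and (B.3) then give $\hat\rho/\rho\to1$ in probability. Hence $n\hat\lambda/t^*\to1+\varepsilon$ in probability.

For $t_n=(1+2\varepsilon)t^*$, formula (3.2) gives $m(t_n)\le\sqrt{1+2\varepsilon}\,m(t^*)$. As $\sqrt{1+2\varepsilon}<1+\varepsilon$, Theorem 2(i) applies with a smaller constant in place of $\varepsilon$. Its uniformity in $\lambda$ covers $\hat\lambda$. ∎

## Appendix D. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** (i) We use the standard reduction to ranked likelihood ratios; see Butucea et al. (2023). The posterior probability of a set $A$ of size $s$ is proportional to $\exp(\sum_{j\in A}\Lambda_j)$, where

$$\Lambda_j=\sum_i\{\ell(X_{ij},\Psi+(Y_i-\pi)\Delta)-\ell(X_{ij},\Psi)\}.$$

The probability of recovery is thus maximized by selecting the $s$ largest $\Lambda_j$. This rule fails if $\max_{\mathcal I_N}\Lambda_j>\min_{\mathcal I}\Lambda_j$.

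Condition on $\mathcal I$ and on labels with $|\bar Y-\pi|\le\sqrt{\log n/n}$. We have $\|\Delta\|^2\asymp\mu^2/n\to0$. By Lemma 1(a) and the expansion in its proof, the $\Lambda_j$ are independent with variance $\{1+o(1)\}\mu^2$. Their means are $\{1+o(1)\}\mu^2/2$ on $\mathcal I$ and $-\{1+o(1)\}\mu^2/2$ on $\mathcal I_N$.

Apply Lemma 4(b) to $(\Lambda_j-E\Lambda_j)/\mu$, with $b_i=Cn^{-1/2}$, $\Sigma=1$, and $L=\log p$. Use $(u,z)=(\sqrt{2\log p},1)$ on $\mathcal I_N$ and $(u,z)=(u_s,-1)$ on $\mathcal I$. With high probability,

$$\mu^{-1}\Big(\max_{\mathcal I_N}\Lambda_j-\min_{\mathcal I}\Lambda_j\Big)\ge\mu^*-\{1+o(1)\}\mu-2\gamma\sqrt{\log p}.$$

The right side is positive for small $\gamma$.

(ii) Here $\sum_jJ_j=O(s\log p/n)\to0$, so Lemma 2 gives $\rho\to1$. Thus (B3) holds, and (3.3) gives $m(t^*)\sim\mu^*$. Apply Corollary 2. ∎

**Proof of Theorem 4.** (i) By Lemma 2, $\rho\ge n^{-1/4}$ if $c_0$ is small. Then (B3) holds. For $t_n=3\log p$, we have $st_n=o(n\rho)$ and $m(t_n)^2=O(n^{3/4})$, while $\mu_j^2\ge nvJ_0$ on $\mathcal I$. Apply Theorem 2(i).

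(ii) The argument uses the link between $L_1$ regularization and margins; see Rosset et al. (2004). Choose a set $A$ of $\lceil C_0\log n\rceil$ features with $J_j\ge J_0$. By Lemma 1(a), both directed divergences of each are at least a constant $k_0>0$.

Let $T_j=\log(f_{j1}/f_{j0})$. Given $Y_i$, the variables $(2Y_i-1)T_j(X_{ij})$, $j\in A$, are independent and uniformly sub-exponential, with means at least $k_0$. For large $C_0$, Bernstein's inequality shows that their average exceeds $3k_0/4$ for every $i$, with high probability. Since $\partial_\tau\ell$ is bounded, we can choose $\tau_0$ so that $\sup_x|T_{j_0}(x)|\le k_0/4$.

By (A.3) and the exponential moment of $B$, the differences $|\hat T_j(X_{ij})-T_j(X_{ij})|$ are $O_p\{(\log n)^{3/2}/\sqrt n\}$, uniformly over $i$ and $j\in A\cup\{j_0\}$. With high probability, therefore,

$$\min_i\frac{2Y_i-1}{|A|}\sum_{j\in A}\hat T_j(X_{ij})\ge\frac{k_0}2,\qquad \max_i|\hat T_{j_0}(X_{ij_0})|\le\frac{k_0}3.$$

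Take any $\lambda>0$, and let $r$ be the residual vector of (2.1). Its $i$th entry has the sign of $2Y_i-1$. Averaging (B.1) over $A$ gives $(k_0/2)\|r\|_1\le n\lambda$. Hence

$$\Big|\sum_ir_i\hat T_{j_0}(X_{ij_0})\Big|\le\frac{k_0}3\|r\|_1\le\frac23n\lambda,$$

and (B.1) forces $\hat\beta_{j_0}=0$. ∎
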